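# The Exponential Cost of Truthful Shared Decisions from Differentially Private Bids

Claude

*Autonomous unpublished manuscript*

## I. Complexity Analysis

The FedFD mechanism [1] perturbs bids for privacy and settles for approximate truthfulness. Can privacy, exact truthfulness, low regret and low complexity be had together? We study this question for decisions shared by all clients, such as a common training schedule. If valuations may deviate from additivity by $D$, a truthful mechanism with a fixed local privacy budget needs $e^{\Omega(D)}$ clients just to improve on coin flipping by a constant per slot. Without truthfulness, a number of clients linear in the length of the schedule suffices when $D$ is small relative to that length. The reason is a general structure theorem: on unrestricted bounded valuations, a truthful private mechanism serves unanimous clients hardly better than a short list drawn before any bid is seen.

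1) *Mechanisms and privacy*. There are $N$ clients and a finite outcome set $\Omega$. Client $i$ has a valuation $v_i:\Omega\to\mathbb R$ in a domain $\mathcal V$. It chooses a report in $\mathcal V$ and runs the prescribed randomized protocol on that report. The protocol may have any number of rounds. Its transcript $\Pi$ consists of the server's coins and all messages, including those between clients, and determines the outcome. Clients have independent private coins, so on any finite set of reports we have the usual factorization

$$\mathbb P(\Pi\in d\pi\mid v)=\prod_{i=1}^N q_i(\pi,v_i)\,\mu(d\pi).\tag{1}$$

Let $X(v)$ be the distribution of the outcome, and let $\langle f,X\rangle$ be the mean of $f$ under $X$. The expected payment $P_i(v)$ of client $i$ may be any real function of the reports. The mechanism is *$\gamma$-truthful* if, for all $i$, $v$ and $v_i'$,

$$\langle v_i,X(v)\rangle-P_i(v)\ge\langle v_i,X(v_i',v_{-i})\rangle-P_i(v_i',v_{-i})-\gamma.\tag{2}$$

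It is *truthful* if $\gamma=0$. Its regret at $v$ is $\max_\sigma\bar v(\sigma)-\langle\bar v,X(v)\rangle$, where $\bar v=\frac1N\sum_i v_i$.

Privacy means that, for profiles $v,v'$ differing in one client,

$$\mathbb P(\Pi\in E\mid v)\le e^\varepsilon\,\mathbb P(\Pi\in E\mid v')+\delta.\tag{3}$$

We treat two models.

- An $(\varepsilon,\delta)$-*local* mechanism satisfies Eq. (3) for all events $E$. Communication is unlimited. In this model we set $C=e^\varepsilon$.
- An $(\varepsilon,\delta)$-*central* mechanism satisfies Eq. (3) for events determined by the outcome. Here $C\ge1$ bounds, on every profile, the expected total number of bits sent by the clients in a prefix-free code. This covers trusted servers, shufflers and secure aggregation.

In both models we measure complexity by $\Gamma=NCe^\varepsilon$.

2) *Nearly additive schedules*. Our main example has $T$ time slots with a binary decision in each, so $\Omega=\{-1,1\}^T$. For $0\le D\le T$, the domain $\mathcal V_D$ consists of the functions

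$$v(\sigma)=\frac12\sum_{t=1}^T s^t\sigma_t+h(\sigma),\qquad |s^t|\le1,\quad |h(\sigma)|\le D.\tag{4}$$

For instance, $\sigma_t$ may say which of two fixed cohorts trains in slot $t$. Then $s^t$ is, up to sign, the client's centered cost for that slot. The arbitrary function $h$ collects interactions between slots, such as battery effects. Choosing $\sigma$ by coin flips has regret at most $T/2+2D$.

3) *Complexity without exact truthfulness*. Standard randomized response suffices. Let $\varepsilon_0=\tanh(\varepsilon/2)$ and $\beta=(\ln2)/\eta$, where $\eta>0$. Each client picks a uniform slot $t$ and sends it with a random sign of mean $\varepsilon_0s_i^t$. This is $(\varepsilon,0)$-local. It gives an unbiased estimate $\hat s$ of the average vector $\bar s$, with variance at most $T/(N\varepsilon_0^2)$ per coordinate.

The server draws $\sigma$ with probability proportional to $\exp(\beta\,\hat s\cdot\sigma/2)$. The regret is at most $2D+\eta T+\mathbb E\|\hat s-\bar s\|_1$, and hence at most $2D+2\eta T$ once $N\ge T/(\varepsilon_0\eta)^2$. One sign moves the outcome distribution by at most $\beta T/(2N\varepsilon_0)$ in total variation. Thus the protocol is $2T^2/(\eta\varepsilon_0N)$-truthful without payments.

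4) *Complexity of payments*. Let $\mathcal V$ be convex and contain $0$. Suppose that each $X(\cdot,v_{-i})$ is a subgradient of a convex function $U$ on $\mathcal V$. Then the payment

$$P_i(v)=\langle v_i,X(v)\rangle-U(v_i)+U(0)=\langle v_i,X(v)\rangle-\int_0^1\langle v_i,X(\rho v_i,v_{-i})\rangle\,d\rho\tag{5}$$

is truthful, because Eq. (2) becomes the subgradient inequality [2].

This payment can be collected privately with the estimator of [3], in the two-run form credited to Segal in [4]. After obtaining $\sigma$, draw a client $i$ and $\rho\in[0,1]$ uniformly. Rerun the protocol with $\rho v_i$ in place of $v_i$ to get an outcome $\sigma'$, which is not implemented. Client $i$ sends one randomized-response bit that gives an unbiased estimate of $v_i(\sigma)-v_i(\sigma')$, and pays $N$ times the estimate. Only the expectation of this payment is controlled.

When $D=0$, the mean of $\sigma_t$ in item 3 depends on client $i$ only through $s_i^t$, and is nondecreasing in it. A convex $U$ therefore exists. So for additive valuations, exact truthfulness costs only a factor of three in $\varepsilon$.

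5) *Earlier complexity bounds*. McSherry and Talwar [5] derived approximate truthfulness from privacy. Huang and Kannan [6] made their exponential mechanism exactly truthful, given a trusted server with access to the full valuations. Ullman [7] proved that selection, and hence that particular mechanism, is expensive for noninteractive local protocols. Our bounds concern every truthful mechanism, with any interaction, on problems that are easy under privacy alone.

Without privacy, communication lower bounds are known for deterministic or universally truthful welfare maximization [8]–[11]. In particular, Papadimitriou, Schapira and Singer [8] show that efficient deterministic mechanisms for public projects must have a small range. For truthfulness in expectation, as in Eq. (2), Dobzinski [12] and Dughmi and Vondrák [13] proved lower bounds on value queries. We borrow from them the idea of a hidden bonus that a truthful mechanism is obliged to find. Our clients know their entire valuations, so the bonus must also be hidden from them. We know of no earlier exponential separation between truthful and non-truthful interactive local protocols.

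6) *Overall complexity*. Our lower bounds assume that $N\delta$ and $N\gamma$ are small, with $\gamma$ measured in units of $D$ on $\mathcal V_D$. The precise conditions are in Section II.

- Theorem 1 is the short-list theorem for mechanisms that are $\gamma$-truthful on $[0,1]^\Omega$. The list has size polynomial in $\Gamma$.
- Theorem 2 treats mechanisms that are truthful on $[0,1]^\Omega$ but need low regret only on a given convex class containing $0$. For every such class, the shortest good random list determines the number of clients needed in the local model, up to a polynomial and a change of accuracy.
- Theorems 3 and 4 treat $\mathcal V_D$ with $1\le D\le T$. Fix $\varepsilon\in(0,1]$, and take $\delta=1/(32N^2)$ and $\eta\le1/8$. The least $N$ for which a truthful local mechanism has regret at most $\eta T$ satisfies
$$\ln N=\Theta\big(\min\{T,D/\eta\}\big)$$
up to an additive $O(\ln(T/\eta))$. For fixed $\eta$, polynomially many clients suffice exactly when $D=O(\ln T)$.

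For example, let $D=(\ln T)^2$. Item 3 achieves regret $o(T)$ with $T^2$ clients. Every truthful mechanism with $\Gamma$ polynomial in $T$ and $\delta=o(1/N)$ has regret at least $(1/2-o(1))T$, even on some profile where all clients have the same additive valuation.

These results need a shared outcome. They do not cover auctions that schedule each client separately, and they do not address Bayesian incentive compatibility.

## II. Theoretical Analysis

**Theorem 1:** Consider an $(\varepsilon,\delta)$-local or central mechanism that is $\gamma$-truthful on $[0,1]^\Omega$. Let $\kappa,\alpha\in(0,1]$ and

$$L=\left\lceil 12N^3Ce^\varepsilon/\alpha^3\right\rceil.\tag{6}$$

There is a distribution over lists $\mathcal L\subseteq\Omega$ of size at most $L$ such that every $u\in[0,1]^\Omega$ satisfies

$$\mathbb E\max_{\sigma\in\mathcal L}u(\sigma)\ \ge\ (1-\kappa)\langle u,X(\kappa u,\dots,\kappa u)\rangle-\alpha-2N(\delta+\gamma).\tag{7}$$

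*Proof:* It suffices to show that, for each finitely supported distribution $\nu$ of $u$, one fixed list satisfies Eq. (7) on average over $\nu$. The minimax theorem then gives a distribution over lists that works for any prescribed finite set of functions $u$. The distributions over lists form a compact simplex, so one of them works for all $u$.

Fix $\nu$. Start with an arbitrary one-element list. Keep adding an outcome as long as some outcome increases $\mathbb E_\nu\max_{\mathcal L}u$ by more than $1/L$. There are fewer than $L$ additions, so $|\mathcal L|\le L$. Define the bonus

$$B_u(\sigma)=\big(u(\sigma)-\max_{\mathcal L}u\big)_+\in[0,1].$$

The stopping rule gives

$$\mathbb E_\nu B_u(\sigma)\le1/L\qquad\text{for every }\sigma.\tag{8}$$

We now hide the bonus among decoys. Let $J=\lceil4N^2C/\alpha^2\rceil$. Independently draw $u\sim\nu$, samples $u_{i,j}\sim\nu$ for $i\le N$ and $j\le J$, and a uniform index $j_i\le J$ for each client. The *null report* and *planted report* of client $i$ are the pointwise maxima

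$$w_i=\max_jB_{u_{i,j}},\qquad w_i^u=\max\Big\{B_u,\ \max_{j\ne j_i}B_{u_{i,j}}\Big\}.$$

Both lie in $[0,1]^\Omega$. We can write $w_i^u=B_u+R_i$, where $0\le R_i\le\min\{1,A_i\}$ and $A_i=\sum_jB_{u_{i,j}}$.

We first show that the decoys cannot distract a truthful private mechanism. Let $X^i$ be the outcome distribution when clients $1,\dots,i$ make planted reports and the others report $\kappa u$. Adding the two instances of Eq. (2) for the reports $\kappa u$ and $w_i^u$ gives

$$\langle w_i^u-\kappa u,\ X^i-X^{i-1}\rangle\ge-2\gamma.$$

Put $\theta=B_u-\kappa u$, which is the same for all clients. Since $R_i\ge0$,

$$\langle\theta,X^{i-1}\rangle\le\langle\theta,X^i\rangle+\langle R_i,X^i\rangle+2\gamma.\tag{9}$$

Applying Eq. (3) to the level sets of $R_i$ gives $\langle R_i,X^i\rangle\le e^\varepsilon\langle A_i,X^{i-1}\rangle+\delta$. The function $A_i$ is independent of $X^{i-1}$, so Eq. (8) gives $\mathbb E\langle A_i,X^{i-1}\rangle\le J/L$. Now sum Eq. (9) over $i$, and use $(1-\kappa)u-\max_{\mathcal L}u\le\theta\le B_u$. We obtain

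$$(1-\kappa)\,\mathbb E\langle u,X^0\rangle-\mathbb E\max_{\mathcal L}u\ \le\ \mathbb E\langle B_u,X^N\rangle+N\Big(\frac{e^\varepsilon J}{L}+\delta+2\gamma\Big).\tag{10}$$

It remains to show that the protocol cannot find the common bonus. Fix $u$ and average over the other random choices. Let $Q$ be the law of the transcript when all reports are null. Let $Q_i^u$ be its law when only client $i$ makes a planted report, and $Q^u$ its law when all do. The next lemma is in the spirit of the bounds for set disjointness [14] and private selection [7].

*Lemma 1:* $\mathbb E_\nu\,\mathrm{TV}(Q,Q^u)\le N\big(\delta+\sqrt{C/J}\big)$.

To prove the lemma, note that the reports are independent given $u$. Let $\bar q_i(\pi)=\mathbb E\,q_i(\pi,w_i)$ and $q_i^u(\pi)=\mathbb E[q_i(\pi,w_i^u)\mid u]$. By Eq. (1), the laws $Q$, $Q_i^u$ and $Q^u$ have densities $\prod_j\bar q_j$, $\ q_i^u\prod_{j\ne i}\bar q_j$ and $\prod_jq_j^u$. The ratios $r_i=q_i^u/\bar q_i$ are defined $Q$-almost everywhere. Therefore

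$$\mathrm{TV}(Q,Q^u)=\mathbb E_Q\Big(1-\prod_ir_i\Big)_+\le\sum_i\mathbb E_Q(1-r_i)_+=\sum_i\mathrm{TV}(Q,Q_i^u).\tag{11}$$

Fix $i$ and write $y=(u_{i,1},\dots,u_{i,J})$. Let $Q_y$ be the law of the transcript under null reports, conditional on $y$. Planting replaces a uniform entry of $y$ by $u$, so

$$Q=\mathbb E\,Q_y,\qquad Q_i^u=\frac1J\sum_{j=1}^J\mathbb E[Q_y\mid y_j=u].\tag{12}$$

We bound $\mathbb E_\nu\mathrm{TV}(Q,Q_i^u)$ separately in the two models.

- *Central model.* Given the server's coins, the transcript has entropy at most $C\ln2$ nats. The entries of $y$ are independent of each other and of those coins. Hence $\sum_jI(y_j;\Pi)\le I(y;\Pi)\le C\ln2$. By Eq. (12), Pinsker's inequality and concavity,
$$\mathbb E_\nu\mathrm{TV}(Q,Q_i^u)\le\frac1J\sum_j\sqrt{I(y_j;\Pi)/2}\le\sqrt{C/J}.$$

- *Local model.* Averaging Eq. (3) gives $Q_y(E)\le e^\varepsilon Q(E)+\delta$ for all $E$. Since $y$ has finite support, $dQ_y/dQ$ exists. Its truncation $f_y=\min\{dQ_y/dQ,e^\varepsilon\}$ satisfies $\mathbb E_Qf_y\ge1-\delta$. For a fixed transcript, let $\bar f=\mathbb E_yf_y\le1$ and $\phi_j(u)=\mathbb E[f_y\mid y_j=u]-\bar f$. The variables $\phi_j(y_j)$ are projections of $f_y-\bar f$ onto mutually orthogonal subspaces. Thus
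$$\mathbb E_\nu\Big(\frac1J\sum_j\phi_j(u)\Big)^2\le\frac1J\sum_j\mathbb E_\nu\phi_j(u)^2\le\frac{\mathbb E_yf_y^2}{J}\le\frac{e^\varepsilon}{J}.$$
By Eq. (12), $dQ_i^u/dQ\ge\bar f+\frac1J\sum_j\phi_j(u)$. It follows that
$$\mathbb E_\nu\mathrm{TV}(Q,Q_i^u)\le\mathbb E_Q(1-\bar f)+\sqrt{e^\varepsilon/J}\le\delta+\sqrt{C/J}.$$

Together with Eq. (11), this proves Lemma 1.

Under $Q$ the outcome is independent of $u$, so its expected bonus is at most $1/L$ by Eq. (8). Lemma 1 and the choice of $J$ now give

$$\mathbb E\langle B_u,X^N\rangle\le\frac1L+N\delta+\frac\alpha2.$$

Finally, $J\le5N^2C/\alpha^2$, so Eq. (6) gives $(Ne^\varepsilon J+1)/L\le\alpha/2$. Substituting in Eq. (10) proves the averaged form of Eq. (7). ■

The term $N\delta$ has the right order. Letting a uniformly random client name its favorite outcome is truthful, is $(0,1/N)$-local, and serves unanimous clients perfectly.

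For a class $\mathcal U\subseteq[0,1]^\Omega$, let $\ell(\mathcal U,\eta)$ be the least $\ell$ such that some random list of at most $\ell$ outcomes satisfies $\mathbb E\max_{\mathcal L}u\ge\max_\Omega u-\eta$ for all $u\in\mathcal U$. Its logarithm is the analogue of the representation dimension, which governs pure private learning with a trusted server [15]. For truthful local mechanisms the governing quantity is $\ell$ itself.

**Theorem 2:** Let $\mathcal U\subseteq[0,1]^\Omega$ be convex with $0\in\mathcal U$. Let $\eta\in(0,1]$ and $\ell=\ell(\mathcal U,\eta)$.

(a) Suppose an $(\varepsilon,\delta)$-local mechanism is $\gamma$-truthful on $[0,1]^\Omega$, satisfies $N(\delta+\gamma)\le\eta/8$, and has regret at most $\eta^2/16$ on $\mathcal U^N$. Then $N\ge\frac{\eta}{10}\,(\ell e^{-2\varepsilon})^{1/3}$.

(b) If $N\ge72\ell^3/(\varepsilon\eta)^2$, there is a noninteractive public-coin $(\varepsilon,0)$-local mechanism that is truthful on $[0,1]^\Omega$ and has regret at most $2\eta$ on $\mathcal U^N$. Its payments are computed from the transcript.

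*Proof:* For (a), take $\kappa=\alpha=\eta/4$ in Theorem 1. If $u\in\mathcal U$, then $\kappa u\in\mathcal U$, so the regret bound gives $\langle u,X(\kappa u,\dots,\kappa u)\rangle\ge\max u-\eta/4$. The right side of Eq. (7) is then at least $\max u-\eta$. Hence $\ell\le L\le1000N^3e^{2\varepsilon}/\eta^3$.

For (b), publish a random list attaining $\ell$. Each client sends its values on the list with independent Laplace noise of scale $3\ell/\varepsilon$, which costs privacy $\varepsilon/3$ [16]. The server chooses the outcome with the largest noisy sum. For a fixed list and fixed noise, this choice is a subgradient of the largest noisy sum, which is convex in $v_i$. Averaging preserves this property, so the payments in Eq. (5) are truthful.

To collect them, make the random choices of item 4 public in advance. Each client sends a second noisy vector for the rerun and a third for estimating $v_i(\sigma)-v_i(\sigma')$. All three are sent at once, with total privacy cost $\varepsilon$.

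By convexity $\bar v\in\mathcal U$, so the list loses at most $\eta$. Each averaged noise coordinate has variance $18\ell^2/(\varepsilon^2N)$. The noise therefore loses at most $2\sqrt{18\ell^3/(\varepsilon^2N)}\le\eta$. ■

For example, plurality voting has $\mathcal U=\{u\ge0:\sum_\sigma u(\sigma)\le1\}$ and $\ell\ge(1-\eta)|\Omega|$. For fixed $\varepsilon$ and $\eta<1$, part (a) requires at least a constant times $|\Omega|^{1/3}$ clients, whereas $O(\ln|\Omega|)$ suffice without incentives [17]. Parts (a) and (b) also show that, up to the change of accuracy, interaction saves only a polynomial in the number of clients. Without incentives it can save an exponential [18].

**Theorem 3:** Let $1\le D\le T$. Consider an $(\varepsilon,\delta)$-local or central mechanism that is $\gamma$-truthful on $\mathcal V_D$. Let $R^*$ be its worst regret over profiles in which all clients have the same valuation from $\mathcal V_0$.

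(a) If $0<\eta<1/2$, $\ N(\delta+\gamma/D)\le\eta/8$ and $\ln(10\Gamma/\eta)\le\eta^3D/400$, then
$$R^*\ge(1/2-\eta)T.$$

(b) If $0<\eta\le1/8$, $\ N(\delta+\gamma/D)\le1/32$ and $R^*\le\eta T$, then
$$\ln(40\Gamma)\ge\frac1{192}\min\Big\{T,\Big\lfloor\frac{D}{64\eta}\Big\rfloor\Big\}.$$

*Proof:* Fix $a,\alpha\in(0,1]$ and an integer $k$ with $1\le k\le\min\{T,D/a\}$. Split the slots into $\lceil T/k\rceil$ blocks of nearly equal size. Each size lies in $[k/2,k]$. Draw $z$ uniformly from $\{-1,1\}^T$, and give every client the valuation $v^z(\sigma)=\frac a2\,z\cdot\sigma$.

Consider a block $I$ of size $m$, and condition on the coordinates of $z$ outside $I$. We derive a mechanism with outcome $\sigma_I\in\{-1,1\}^I$. A client with report $f:\{-1,1\}^I\to[0,1]$ runs the original protocol on

$$Df(\sigma_I)-\frac{am}2+\frac a2\sum_{t\notin I}z_t\sigma_t.\tag{13}$$

This lies in $\mathcal V_D$ because $am\le D$. The last two terms do not depend on $f$, so their expectation can be absorbed into the payment. After division by $D$, the derived mechanism is $(\gamma/D)$-truthful on all $[0,1]$-valued functions. It inherits the privacy and communication bounds.

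Set $\kappa=am/D$ and

$$u(\sigma_I)=\frac12+\frac1{2m}\sum_{t\in I}z_t\sigma_t.$$

For $f=\kappa u$, Eq. (13) is exactly $v^z$. The random list of Theorem 1 does not depend on $z_I$. The maximal inequality for sums of independent signs therefore gives

$$\mathbb E\max_{\mathcal L}u\le\frac12+\frac{\sqrt{2m\ln L}}{2m}\le\frac12+\sqrt{\frac{\ln L}{k}}.$$

By Eq. (7), the outcome on the profile $(v^z,\dots,v^z)$ satisfies

$$\mathbb E\,u(\sigma_I)\le\frac12+\sqrt{\frac{\ln L}{k}}+\frac{ak}D+\alpha+2N\Big(\delta+\frac\gamma D\Big).$$

Block $I$ contributes $am(1-u(\sigma_I))$ to the regret. Removing the conditioning and summing over blocks yields

$$R^*\ge aT\left[\frac12-\sqrt{\frac{\ln L}{k}}-\frac{ak}D-\alpha-2N\Big(\delta+\frac\gamma D\Big)\right].\tag{14}$$

For (a), take $a=1$, $\alpha=\eta/4$ and $k=\lfloor\eta D/4\rfloor$. The hypothesis implies $\eta D\ge400$, so $k\ge\eta D/8$. Also $L\le(10\Gamma/\eta)^3$, which gives $(\ln L)/k\le24\eta^2/400\le\eta^2/16$. Each of the four subtracted terms in Eq. (14) is thus at most $\eta/4$.

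For (b), take $a=8\eta$, $\alpha=1/16$ and $k=\min\{T,\lfloor D/(64\eta)\rfloor\}$. The case $k=0$ is trivial. Otherwise Eq. (14) gives $\eta T\ge8\eta T\big(1/4-\sqrt{(\ln L)/k}\big)$, so $\ln L\ge k/64$. Since $L\le(40\Gamma)^3$, the claim follows. ■

When $D=o(T)$, coin flipping shows that the constant $1/2$ is optimal. Item 3 then shows that the condition on $\gamma$ has the right dependence on $N$. The next theorem matches the exponent in part (b).

**Theorem 4:** Let $1\le D\le T$ and $\varepsilon,\eta,\delta\in(0,1]$. The following mechanisms exist on $\mathcal V_D$, with payments computed from the transcript and regret bounds valid on every profile.

(a) If $N\ge2^{12D/\eta}\,\mathrm{poly}\big(T/(\varepsilon\eta),\ln(1/\delta)\big)$, for a fixed polynomial, there is a truthful $(\varepsilon,\delta)$-local mechanism with regret at most $\eta T$. There is also a $\delta$-truthful $(\varepsilon,0)$-local mechanism with regret at most $\eta T+\delta$.

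(b) If $N\ge5T/(\varepsilon\eta)$, there is a truthful $(\varepsilon,0)$-central mechanism with regret at most $\eta T$ and $C=O\big(N(T\ln(2T)+2^{4D/\eta})\big)$.

*Proof:* We implement the exponential mechanism [5], [6] by rejection sampling. Let $\beta=(\ln2)/\eta$ and $X^*(v)(\sigma)\propto e^{\beta\bar v(\sigma)}$. Its regret is at most $(\ln|\Omega|)/\beta=\eta T$. It is the gradient in $v_i$ of the convex function $\frac N\beta\ln\sum_\sigma e^{\beta\bar v(\sigma)}$, so item 4 supplies truthful payments. Since $|v_i|\le3T/2$, every outcome has probability at least $x_0=2^{-T}e^{-3\beta T}$.

For (b), one client changes each log-probability by at most $6\beta T/N\le\varepsilon$. Each client sends a vector $\tilde s_i$ within $1/T$ of $s_i$ in each coordinate. The residual $h_i'(\sigma)=v_i(\sigma)-\tilde s_i\cdot\sigma/2$ satisfies $|h_i'|\le D+1$. The server proposes $\sigma$ with probability proportional to $\exp\big(\frac{\beta}{2N}\sum_i\tilde s_i\cdot\sigma\big)$. Each client approves independently with probability $\exp\big(\beta(h_i'(\sigma)-D-1)/N\big)$. The first unanimously approved proposal has law exactly $X^*$. The expected number of proposals is at most $e^{2\beta(D+1)}\le2^{4D/\eta}$, and each costs $N$ bits.

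For (a), set

$$\zeta=\frac{\delta x_0}{20},\qquad M=\left\lceil e^{\beta(2D+4)}\ln\frac2\zeta\right\rceil,\qquad\lambda=\frac{9T(T+M)}{\varepsilon}.$$

The server asks at most $T+M$ queries. Every client answers each with fresh Laplace noise of scale $\lambda$. The first $T$ queries ask for the coordinates of $s_i$; let $y$ be the vector of average answers. The server then makes up to $M$ trials:

- It draws $\sigma$ with probability proportional to $e^{\beta y\cdot\sigma/2}$.
- It queries $v_i(\sigma)$ and forms the average answer $Z$.
- It outputs $\sigma$ with probability $\min\{1,\exp(\beta(Z-y\cdot\sigma/2-D-2))\}$.

If all trials fail, it outputs a fixed schedule. Each query has sensitivity at most $3T$, so this sampler is $(\varepsilon/3,0)$-local by composition [16]. Let $\tilde X$ be its output law.

Imagine that all noise is drawn in advance. Let $G$ be the event that all $T+M$ noise averages have absolute value at most $1/T$. The Chernoff bound for Laplace variables gives

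$$\mathbb P(G^c)\le2(T+M)e^{-N/(8\lambda^2T^2)}.$$

This is at most $\zeta/2$ once $N\ge8\lambda^2T^2\ln\big(4(T+M)/\zeta\big)$, which is a requirement of the stated form.

On $G$, the exponent in the acceptance rule lies in $[-\beta(2D+4),0]$, so the cap at $1$ is inactive. Given $G$ and $y$, the noise in each trial is still independent of its proposal. A trial therefore outputs $\sigma$ with probability proportional to $e^{\beta\bar v(\sigma)}$, and all trials fail with probability at most $\zeta/2$. Hence

$$\mathrm{TV}(\tilde X,X^*)\le\zeta.\tag{15}$$

Use this sampler for both runs in item 4, and spend $\varepsilon/3$ on the last bit. The result is $(\varepsilon,0)$-local. By Eq. (15), every expected utility differs from its value under $X^*$ by at most $9T\zeta$. The gain from lying is at most $18T\zeta\le\delta$, and the added regret is at most $3T\zeta\le\delta$.

For exact truthfulness, we use the standard device of a rare correcting branch. Eq. (15) and $\zeta\le\delta x_0/2$ give $(1-\delta/2)\tilde X\le X^*$ pointwise. With probability $1-\delta/2$, run the sampler. Otherwise collect the reports and sample from the distribution $\frac2\delta\big(X^*-(1-\delta/2)\tilde X\big)$. The output law is exactly $X^*$, and each run is $(\varepsilon/3,\delta/2)$-local. Two runs and the last bit give a truthful $(\varepsilon,\delta)$-local mechanism. ■

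Theorem 4(a) needs one of $\delta$ and $\gamma$ to be positive, although it may be exponentially small in $T$. For $\delta=\gamma=0$, applying Theorem 2(b) to rescaled valuations with the list $\Omega$ shows that $O(8^T/(\varepsilon\eta)^2)$ clients suffice. This matches the exponent in Theorem 3(b) up to a constant when $D/\eta$ is at least a constant fraction of $T$. We leave open the exponent for smaller $D$ in this exact case.
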